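# The Robust Momentum Method Is Minimax Optimal for Its Passivity Margin

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Robust Momentum Method of Cyrus, Hu, Van Scoy and Lessard gives up convergence speed in exchange for a passivity index $\nu$. We ask whether any algorithm makes this exchange on better terms. We identify $\nu$ with the relative accuracy of an inexact first-order oracle and find the exact minimax error after any number of queries. On the whole range from the Triple Momentum Method to the Gradient Method, no deterministic method has a better dimension-free rate than the Robust Momentum Method, and no other linear time-invariant method has the same rate. In particular, with exact gradients, the Triple Momentum Method is the only linear time-invariant method with the optimal rate. The range is sharp: the family continues past the Gradient Method, but there it is beaten by a method designed with a noncausal multiplier.

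## 1 Introduction

We study the problem
$$\min_{x\in\mathbb R^n} f(x),\tag{1}$$
where $f$ is $m$-strongly convex and $L$-smooth, with minimizer $x_\star$ and condition ratio $\kappa=L/m>1$. Given gradient measurements $u_k$ at the points $y_k$, the Robust Momentum Method (RMM) of [1] is
$$x_{k+1}=x_k+\beta(x_k-x_{k-1})-\alpha u_k,\qquad y_k=x_k+\gamma(x_k-x_{k-1}),\tag{2}$$
$$\alpha=\frac{\kappa(1-\rho)^2(1+\rho)}{L},\qquad \beta=\frac{\kappa\rho^3}{\kappa-1},\qquad \gamma=\frac{\rho^3}{(\kappa-1)(1-\rho)^2(1+\rho)}.$$
It converges with rate $\rho$ for $\rho\in[1-1/\sqrt\kappa,\,1-1/\kappa]$. The endpoints give the Triple Momentum Method (TMM) [2] and the Gradient Method (GM).

The method was designed, in the framework of [3], by requiring a Nyquist plot to be a vertical line at distance
$$\nu=\frac{(1+\rho)\bigl(1-\kappa(1-\rho)^2\bigr)}{2\rho}\tag{3}$$
from the stability boundary. This passivity index appears as a spare term $\nu\|\nabla f(y_k)-m(y_k-x_\star)\|^2$ in the decrease of a Lyapunov function. The vertical line is a design choice. Could more memory, varying coefficients or a nonlinear rule give a larger margin at the same rate? And is there a reason for the family to stop at the GM?

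Optimality is known at the single point $\nu=0$. There Drori and Taylor [4] proved a lower bound that is attained exactly by their method ITEM [5], whose stationary limit is the TMM. The TMM rate also arises from multiplier-based synthesis [6, 7], and analytic interpolation has been used to derive optimal rates for other function classes [8]. Uniqueness of optimal fixed-step methods is studied in [9, 10]. Those results concern exact finite-horizon bounds, whereas a rate leaves the constant free.

With errors, Devolder, Glineur and Nesterov [11, 12] studied the tradeoff between speed and the accumulation of absolute errors. Barré, Taylor and Bach [13] designed proximal methods under relative errors. For Euclidean relative gradient noise, see [14, 15]. To our knowledge, no optimality property of the curve (3) has been proved for $\nu>0$. In this work we show that it is an information-theoretic limit, and that this is true precisely up to the GM.

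**Notation.** We write $\mathcal F(m,L)$ for the class of functions in (1), and $\ell=\kappa-1$. A tilde denotes a shift by the minimizer, as in $\tilde y=y-x_\star$.

## 2 Main result

### 2.1 Optimality of the Robust Momentum Method

We use the inexact oracle of [11]. Queried at $y$, it returns a vector $u$ and numbers $a,\varepsilon$ such that
$$\tfrac m2\|x-y\|^2\le f(x)-a-u^\top(x-y)\le\tfrac L2\|x-y\|^2+\varepsilon\quad\text{for all }x.\tag{4}$$
We call the answer *admissible at level* $\nu\in[0,1)$ if
$$\varepsilon\le\frac{\nu}{L-m}\,\|u-m(y-x_\star)\|^2.\tag{5}$$
Answers are chosen adversarially at each query, and level $0$ is the exact oracle. Lemma 4 below shows that this model loosens each co-coercivity inequality by exactly the spare term of [1]. Section 4 relates it to gradient noise and to a tolerance that does not involve $x_\star$.

A method *has rate* $r$ if its error after $k$ queries is at most $c\,r^k\|x_0-x_\star\|$. The constant $c$ must not depend on $k$, the dimension, the function or the answers.

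Equation (3) can be written
$$1-\nu=\frac{(1-\rho)\bigl(\kappa(1-\rho^2)-1\bigr)}{2\rho}.\tag{6}$$
The right side decreases as long as it is positive. So each $\nu\in[0,1)$ determines a unique $\rho(\nu)\in[1-1/\sqrt\kappa,\sqrt{1-1/\kappa})$. The interval used in [1] corresponds to $0\le\nu\le1-\frac1{2\kappa}$.

To state the exact error, set $\rho_{-1}=1$ and
$$\rho_k=\frac{\ell}{\kappa-\nu+\sqrt{(1-\nu)^2+\kappa\ell(1-\rho_{k-1})^2}},\qquad \tau_k=\frac{2(1-\nu)\rho_k}{\ell(1-\rho_k)}.\tag{7}$$
Consider the following method, started from $z_0=x_0$. Since $\tau_0=1$, its first query is $x_0$.
$$y_k=\tau_kz_k+(1-\tau_k)\bigl(y_{k-1}-\tfrac1Lu_{k-1}\bigr),\qquad z_{k+1}=\rho_kz_k+(1-\rho_k)\bigl(y_k-\tfrac1mu_k\bigr).\tag{8}$$

**Theorem 1.** *Let $0\le\nu\le1-\frac1{2\kappa}$, $N\ge1$ and $R>0$.*

1. *Method (8) satisfies $\|z_N-x_\star\|\le\rho_0\cdots\rho_{N-1}\|x_0-x_\star\|$.*
2. *Let $n\ge2N+2$. For every deterministic method making $N$ queries, there are $f\in\mathcal F(m,L)$ with $\|x_0-x_\star\|=R$ and admissible answers for which its error is at least $\rho_0\cdots\rho_{N-1}R$. This holds even if the method also receives the exact values $f(y_k)$.*
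3. *The RMM with $\rho=\rho(\nu)$ has rate $\rho(\nu)$, and no deterministic method has a smaller rate.*

A *linear time-invariant (LTI) method* is a finite-order system
$$\xi_{k+1}=A\xi_k+Bu_k,\qquad y_k=C\xi_k,$$
applied to each coordinate, together with a vector $\chi$ satisfying $A\chi=\chi$ and $C\chi=1$. As in [1], its initial state is arbitrary. It has rate $r$ if $\|\tilde y_k\|\le c\,r^k\|\tilde\xi_0\|$, where $\tilde\xi_k=\xi_k-\chi\otimes x_\star$ and $c$ is uniform as above.

**Theorem 2.** *Let $0\le\nu\le1-\frac1{2\kappa}$. If an LTI method has rate $r$ at level $\nu$ for every $r>\rho(\nu)$, then its transfer function is that of the RMM with $\rho=\rho(\nu)$.*

**Theorem 3.** *Let $1-\frac1{2\kappa}<\nu<1$. The best rate of method (2) with $\rho=\rho(\nu)$ is still $\rho(\nu)$, but some LTI method has a strictly smaller rate.*

Theorem 1 is proved in Sections 2.2 and 2.3, and the other two in Section 3. The two endpoints deserve comment.

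- At $\nu=0$, method (8) is ITEM and Theorem 1 reduces to [4, 5]. Theorem 2 appears to be new even here: with exact gradients, the TMM is the only LTI method with rate $1-1/\sqrt\kappa$.
- At $\nu=1-\frac1{2\kappa}$, the GM with stepsize $1/L$ has the best rate of all deterministic methods. Beyond this level the optimal rate lies in $[1-1/\kappa,\rho(\nu))$. We do not determine it.

### 2.2 Convergence rate proof

From now on we rescale so that $m=1$ and $L=\kappa$. For an answer $u$ at $y$, write
$$p=u-\tilde y,\qquad v=\ell\tilde y-p=\kappa\,(\tilde y-u/\kappa).$$
The first lemma is an inexact version of the interpolation theorem of [16].

**Lemma 4.**

1. *If the answers $u_k$ at $y_k$ satisfy (4), there are numbers $q_k\ge0$ such that, with $q_\star=0$ and $v_\star=0$,*
$$q_i-q_j\le p_i^\top(v_i-v_j)+\ell\varepsilon_i\tag{9}$$
*for all $i$ and all $j$, including $j=\star$. For admissible answers, therefore,*
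$$q_i-q_j\le p_i^\top(v_i-v_j)+\nu\|p_i\|^2.\tag{10}$$
2. *Let $h:\mathbb R^n\to\mathbb R$ be convex with $h\ge h(0)=0$, and let*
$$f(x)=\tfrac12\|\tilde x\|^2+\tfrac1\ell\min_{v'}\bigl\{h(v')+\tfrac12\|\ell\tilde x-v'\|^2\bigr\}.$$
*Then $f\in\mathcal F(1,\kappa)$ has minimizer $x_\star$. An answer $u$ at $y$ is admissible if $h(v')\ge h(v)+p^\top(v'-v)-\nu\|p\|^2$ for all $v'$.*
3. *Any finite data satisfying (10) with $q_k\ge0$ are admissible for some $f\in\mathcal F(1,\kappa)$ with minimizer $x_\star$.*

*Proof.* Put $g(x)=f(x)-f(x_\star)-\frac12\|\tilde x\|^2\ge0$ and $x'=\ell\tilde x$. Let
$$q=\ell\bigl(a+\varepsilon-f(x_\star)-\tfrac12\|\tilde y\|^2\bigr)-\tfrac12\|p\|^2.$$
Since $\ell(x-y)=x'-v-p$, condition (4) is equivalent to
$$q-\ell\varepsilon+p^\top(x'-v)-\tfrac12\|p\|^2\le\ell g(x)\le q+\tfrac12\|x'-v\|^2.\tag{11}$$
Taking $x'=v$ gives $q\ge0$. By smoothness the upper bound also holds for the index $\star$. Comparing the lower bound for $i$ with the upper bound for $j$ at $x'=v_j+p_i$ gives (9).

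In Item 2, $g$ is a Moreau envelope, so it is convex and $\ell$-smooth, and $g\ge g(x_\star)=0$. Take $q=h(v)$ and $\ell\varepsilon=\nu\|p\|^2$. Choosing $v'=v$ in the minimum gives the upper bound in (11). Replacing $h$ by the assumed affine minorant gives the lower bound.

For Item 3, let $h$ be the maximum of $0$ and the affine functions $q_i-\nu\|p_i\|^2+p_i^\top(\cdot-v_i)$. By (10), $h(0)=0$ and $h(v_j)\le q_j$, so Item 2 applies. ∎

The case $j=\star$ of (10) gives
$$0\le q_k\le\ell p_k^\top\tilde y_k-(1-\nu)\|p_k\|^2,\qquad\text{so}\qquad(1-\nu)\|p_k\|\le\ell\|\tilde y_k\|.\tag{12}$$

The map $\rho_{k-1}\mapsto\rho_k$ in (7) is increasing on $(0,1]$, and its only fixed point is $\rho(\nu)$. Hence $\rho_k$ decreases to $\rho(\nu)$. In terms of $s_k=(1-\rho_{k-1})^2/(1-\nu)$, the recursion reads
$$s_0=0,\qquad\ell s_{k+1}=\kappa\rho_k^2s_k+2\rho_k(1-\rho_k).\tag{13}$$
The next lemma uses the Lyapunov function of [1], with varying weights as in [5].

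**Lemma 5.** *For any $\nu\in[0,1)$, the quantity $V_k=\|\tilde z_k\|^2+s_kq_{k-1}$ satisfies $V_{k+1}\le\rho_k^2V_k$ along (8). Moreover, the best rate of method (2) with $\rho=\rho(\nu)$ is $\rho(\nu)$.*

*Proof.* By (13), the iteration (8) is
$$\ell s_{k+1}\tilde y_k=2\rho_k(1-\rho_k)\tilde z_k+\rho_k^2s_kv_{k-1},\qquad\tilde z_{k+1}=\rho_k\tilde z_k-(1-\rho_k)p_k.$$
Add (10) for $(k,k-1)$ with weight $\rho_k^2s_k$ and for $(k,\star)$ with weight $s_{k+1}-\rho_k^2s_k\ge0$. This gives
$$\begin{aligned}s_{k+1}q_k-\rho_k^2s_kq_{k-1}&\le p_k^\top(s_{k+1}v_k-\rho_k^2s_kv_{k-1})+\nu s_{k+1}\|p_k\|^2\\&=2\rho_k(1-\rho_k)p_k^\top\tilde z_k-(1-\rho_k)^2\|p_k\|^2\\&=\rho_k^2\|\tilde z_k\|^2-\|\tilde z_{k+1}\|^2,\end{aligned}$$
which is the first claim.

For method (2), define $z_k=(x_k-\rho^2x_{k-1})/(1-\rho^2)$. With $D=x_{k+1}-x_k$, we have
$$z_{k+1}=x_k+\frac{D}{1-\rho^2},\qquad y_k-\frac{u_k}\kappa=x_k+\frac{D}{\kappa\alpha},\qquad y_{k+1}=x_k+(1+\gamma)D.$$
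Substitution shows that (8) holds for $k\ge1$ with $\rho_k=\rho$ and $1-\tau_k=\kappa\rho^2/\ell$. The constant $s=(1-\rho)^2/(1-\nu)$ satisfies the recursion in (13), so $V_{k+1}\le\rho^2V_k$ for $k\ge1$.

By (12), $V_1$ is at most a constant times $\|\tilde x_0\|^2+\|\tilde x_{-1}\|^2$. Thus $\tilde z_k$ decays with rate $\rho$. So do $\tilde x_k=\rho^2\tilde x_{k-1}+(1-\rho^2)\tilde z_k$ and $\tilde y_k$. No smaller rate holds, because $f=\frac12\|\tilde x\|^2$ admits the trajectory $\tilde x_k=\rho^k\tilde x_0$. Along it $\tilde y_k=\frac{\ell-\kappa\rho^2}{\ell(1-\rho^2)}\tilde x_k$, and this factor is positive. ∎

### 2.3 Lower bound proof

The hard function is of the type used in [4]. The new ingredient is a rule that answers an arbitrary query within the tolerance (5) while revealing only one new direction. Throughout this subsection, $\nu\le1-\frac1{2\kappa}$.

Let $\sigma_k=(1-\rho_k)/\rho_k$. This sequence increases from $\sigma_0=2(1-\nu)/\ell$. Starting from $b_N=0$ and $T_N>0$, define $b_k,T_k,E_k$ for $k=N-1,\dots,0$ by
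$$T_{k+1}=\rho_kT_k-(1-\rho_k)b_k,\qquad\kappa b_{k+1}=(\kappa-\nu)b_k-(1-\nu)E_k,\qquad E_k=\frac{T_k+b_k}{\sigma_k}.\tag{14}$$
Eliminating $T_k$ gives $E_k=(T_{k+1}+b_k)/(1-\rho_k)$ and
$$\Bigl(\ell-\frac{1-\nu}{\sigma_k}\Bigr)b_k=\kappa b_{k+1}+\frac{1-\nu}{1-\rho_k}T_{k+1}.$$
The coefficient on the left lies in $[\ell/2,\ell)$. The sequences are therefore well defined, with $b_k>b_{k+1}$ and $T_k>T_{k+1}$. Scale them so that $T_0=R^2$.

Equations (13) and (14) give $T_{k+1}+\kappa s_{k+1}b_{k+1}=\rho_k^2(T_k+\kappa s_kb_k)$. Since $s_0=b_N=0$,
$$T_N=(\rho_0\cdots\rho_{N-1})^2R^2.\tag{15}$$

The restriction on $\nu$ enters the lower bound only through the next lemma.

**Lemma 6.** *We have $(1-\nu)E_k\ge\nu b_k$ for $0\le k<N$.*

*Proof.* Suppose not, and let $k$ be the largest index where the claim fails. Then (14) gives $\kappa b_{k+1}>(\kappa-2\nu)b_k\ge0$, because $2\nu\le2-1/\kappa\le\kappa$. In particular $k+1<N$.

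Put $c=\nu\sigma_k/(1-\nu)$. Failure means $T_k+b_k<cb_k$. Hence $0<T_{k+1}<(\rho_kc-1)b_k$, and so $c>1$. It follows that
$$\begin{aligned}T_{k+1}-(c-1)b_{k+1}&<\bigl[\rho_kc-1-(c-1)(1-2\nu/\kappa)\bigr]b_k\\&=-\frac{\nu b_k}{\kappa(1-\nu)\rho_k}\bigl[\kappa(1-\rho_k)^2-2(1-\rho_k)+2(1-\nu)\bigr].\end{aligned}$$
The last bracket is at least $2(1-\nu)-1/\kappa\ge0$. So $T_{k+1}+b_{k+1}<cb_{k+1}$. Since $\sigma_{k+1}\ge\sigma_k$, the claim also fails at $k+1$, a contradiction. ∎

Take $x_0=0$ and orthonormal vectors $e_0,\dots,e_N$. With $T_{N+1}=0$, set
$$t_k=\sum_{j=k}^N\sqrt{T_j-T_{j+1}}\;e_j,\qquad d_k=\frac{\rho_kt_k-t_{k+1}}{1-\rho_k}\quad(k<N),\qquad d_N=0.$$
Let $f$ be the function of Lemma 4, Item 2, with $x_\star=-t_0$ and $h(v)=\max_{0\le j\le N}d_j^\top v$. From $t_i^\top t_j=T_{\max(i,j)}$ and (14),
$$d_j^\top t_0=b_j,\qquad d_i^\top d_j=-b_j\quad(i<j),\qquad\|d_k\|^2=E_k-b_k\quad(k<N).\tag{16}$$

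**Lemma 7.** *Let $k<N$ and let $y$ be orthogonal to $e_k,\dots,e_N$. Then there is an admissible answer at $y$ with $u\in y+\operatorname{span}\{e_0,\dots,e_k\}$.*

*Proof.* We look for $p=\sum_{i=0}^k\theta_id_i$ with $\theta$ in the unit simplex. Then $u=y+\sum_i\theta_i(d_i+t_0)$ has the required form, since $d_i+t_0\in\operatorname{span}\{e_0,\dots,e_i\}$. By (16), the vector $v=\ell\tilde y-p$ satisfies
$$d_k^\top v=\kappa b_k-\theta_kE_k,\qquad d_j^\top v=\kappa b_j\quad(j>k).$$
By (14), it follows that $\max_{j\ge k}d_j^\top v=d_k^\top v+\phi(\theta_k)$, where
$$\phi(t)=\max\{0,\;(t-1+\nu)E_k-\nu b_k\}.$$

Choose $\theta$ to maximize
$$\Phi(\theta)=-\tfrac12\|v\|^2+\int_0^{\theta_k}\phi(t)\,dt$$
over the simplex. The partial derivatives of $\Phi$ are $d_i^\top v$ for $i<k$ and $d_k^\top v+\phi(\theta_k)$ for $i=k$. The largest of them is $h(v)$. At a maximizer, $\theta$ is supported on the largest partial derivatives, so
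$$h(v)=p^\top v+\theta_k\phi(\theta_k).$$

By (16), $\|p\|^2\ge\theta_k^2(E_k-b_k)-2\theta_k(1-\theta_k)b_k$. If $\phi(\theta_k)>0$, this and Lemma 6 give
$$\nu\|p\|^2-\theta_k\phi(\theta_k)\ge\theta_k(1-\theta_k)\bigl[(1-\nu)E_k-\nu b_k\bigr]\ge0.$$
If $\phi(\theta_k)=0$, the left side is trivially nonnegative. Thus, for every $v'$,
$$h(v')\ge p^\top v'\ge h(v)+p^\top(v'-v)-\nu\|p\|^2,$$
and Lemma 4 shows that $u$ is admissible. ∎

**Proof of Theorem 1.** Item 1 follows from Lemma 5, since $V_0=\|\tilde x_0\|^2$ and $q_{N-1}\ge0$.

For Item 2, we choose the vectors $e_k$ as the method runs. When it queries $y_k$, pick a unit vector $e_k$ orthogonal to $y_0,\dots,y_k$ and $e_0,\dots,e_{k-1}$. Complete the family provisionally with vectors orthogonal to $y_0,\dots,y_k$, and answer by Lemma 7.

Any two such completions differ by an orthogonal map that fixes $y_k$ and $e_0,\dots,e_k$, and hence fixes $u_k$. The answer is therefore admissible for the final function, and the reported value $f(y_k)$ is correct for it.

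Choose $e_N$ in the same way, with the output in place of $y_N$. This is possible because $n\ge2N+2$. The error is then at least $|e_N^\top x_\star|=\sqrt{T_N}$, and (15) gives the claim.

Item 3 follows from Lemma 5, Item 2 and $\rho_k\ge\rho(\nu)$. ∎

## 3 Control design interpretations

In this section we show that the vertical Nyquist plot is forced, because it is the case of equality in Harnack's inequality. The same calculation shows what changes at the GM.

Let an LTI method have transfer function $G$ and rate $r$ for every $r>\rho$, where $\rho<1$. With $\hat A=A+BC$, its shifted dynamics are
$$\tilde\xi_{k+1}=\hat A\tilde\xi_k+Bp_k,\qquad\tilde y_k=C\tilde\xi_k.$$
The map from $p$ to $-v$ has transfer function
$$K(z)=1-\ell\,C(zI-\hat A)^{-1}B=1-\frac{\ell\,G(z)}{1-G(z)}.$$
Running the method on $f=\frac12\|\tilde x\|^2$ shows that $C\hat A^k=O(r^k)$ for every $r>\rho$. So $K$ is analytic for $|z|>\rho$. Since $B=(\hat A-I)\chi$, the series $\sum_kC\hat A^kB$ telescopes to $-1$. Hence
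$$K(\infty)=1,\qquad K(1)=\kappa.$$

For $\rho=\rho(\nu)$, equation (3) gives the two identities
$$\kappa(1-\rho^2)-\nu=(1-\nu)\frac{1+\rho}{1-\rho},\qquad\Delta:=\kappa(1-\rho^2)-2\nu=\frac{1+\rho}\rho\bigl(\kappa(1-\rho)-1\bigr).\tag{17}$$
Thus $\Delta$ changes sign at the GM.

**Frequency-domain condition.** We first show that a multiplier condition is necessary for convergence. Arguments of this kind, based on rotating trajectories in high dimension, appear in [17, 18].

We use the Wiener–Hopf factorization [19, §XVIII.3]. For finitely many weights $\mu_j\ge0$, indexed by nonzero integers and with $\sum_j\mu_j\le1$, it states that
$$1-\sum_j\mu_jz^j=c_0\Bigl(1-\sum_{j\ge1}\lambda_j^-z^{-j}\Bigr)\Bigl(1-\sum_{j\ge1}\lambda_j^+z^j\Bigr),\qquad0<c_0\le1.\tag{18}$$
Here $\lambda_j^+$ is the probability that the possibly killed random walk with step law $\mu$, started at $0$, first enters the positive integers at $j$. Likewise, $\lambda_j^-$ is the probability that it first enters the negative integers at $-j$.

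**Lemma 8.** *For a method as above, let $r\in(\rho,1)$ differ from the moduli of the eigenvalues of $\hat A$. There are polynomials $P$ and $Q$, each of the form $1-\sum_{j\ge1}c_j(rw)^j$ with $c_j\ge0$ and $\sum_jc_j\le1$, such that*
$$\operatorname{Re}\bigl[P(w)\overline{Q(w)}K(r/w)\bigr]\ge\nu\quad\text{for }|w|=1.\tag{19}$$

*Proof.* For $|z|=r$, the shifted system has a trajectory in $\mathbb C=\mathbb R^2$ given by
$$p_k=z^k,\qquad\tilde\xi_k=(zI-\hat A)^{-1}Bz^k,\qquad v_k=-K(z)z^k.$$
Given a finitely supported probability distribution on this circle, take the direct sum of these trajectories, weighted by the square roots of the probabilities. Then $\|p_k\|=r^k$, and $\|\tilde\xi_0\|$ is bounded independently of the distribution.

With $q_k=qr^{2k}$ and $q\ge0$, the inequalities (10) for times $0,\dots,N$ become
$$\nu-\mathbb E\operatorname{Re}\bigl[(1-z^j)K(z)\bigr]-q(1-r^{2j})\ge0,\qquad j\in\{\pm1,\dots,\pm N,\infty\},\tag{20}$$
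where $z^\infty=r^\infty=0$. If they hold, the trajectory is admissible by Lemma 4, and (12) gives $\|\tilde y_N\|\ge(1-\nu)r^N/\ell$. For large $N$ this contradicts the fact that the method has a rate smaller than $r$.

Fix such an $N$. As the distribution and $q$ vary, the left sides of (20) form a convex set that misses the nonnegative orthant. By separation, there are weights $\mu_j\ge0$ summing to one whose weighted sum of these left sides is always nonpositive. Put $M(z)=1-\sum_{j\ne\infty}\mu_jz^j$. Point masses with $q=0$ give $\operatorname{Re}[MK]\ge\nu$ on $|z|=r$. Letting $q\to\infty$ gives $M(r^2)\ge0$.

Factor $M$ by (18), so that $\sum_j\lambda_j^+\le1$. Since $M(r^2)\ge0$, the weights $\mu_jr^{2j}$ also define a possibly killed walk. This change multiplies the probability of each path ending at $-j$ by $r^{-2j}$. Hence $\sum_j\lambda_j^-r^{-2j}\le1$. Take
$$P(w)=1-\sum_j\lambda_j^-r^{-2j}(rw)^j,\qquad Q(w)=1-\sum_j\lambda_j^+(rw)^j.$$
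Then $M(r/w)=c_0P(w)\overline{Q(w)}$ on $|w|=1$, and (19) follows from $0<c_0\le1$. ∎

**Proof of Theorem 2.** Let $\rho=\rho(\nu)$. For $r,P,Q$ as in Lemma 8, define
$$\Theta(w)=\frac{P(w)K(r/w)-2\nu}{Q(w)}+\nu.$$
This function is analytic on the closed unit disk, since $|Q(w)-1|\le r|w|$. Dividing (19) by $|Q|^2$ gives
$$\operatorname{Re}\Theta\ge\nu\,|1/Q-1|^2\tag{21}$$
on the unit circle. The right side is subharmonic, so (21) holds inside as well.

Let $r\downarrow\rho$ along a sequence for which $P$ and $Q$ converge locally uniformly, as Montel's theorem allows. Keep the same names for the limits. They have real Taylor coefficients, those of $1-Q$ are nonnegative, and both $|P(w)-1|$ and $|Q(w)-1|$ are at most $\rho|w|$. Inequality (21) persists in the open disk, and $\Theta(0)=1-\nu$.

Now $P(\rho)\ge1-\rho^2$, $0<Q(\rho)\le1$ and $\Delta\ge0$. By (17),
$$\Theta(\rho)=\frac{\kappa P(\rho)-2\nu}{Q(\rho)}+\nu\ \ge\ \kappa P(\rho)-\nu\ \ge\ \Theta(0)\,\frac{1+\rho}{1-\rho}.\tag{22}$$
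Harnack's inequality gives the reverse bound, with equality only for $\Theta(w)=(1-\nu)\frac{1+w}{1-w}$. So $\Theta$ is this function, and both inequalities in (22) are equalities.

The second equality gives $P(\rho)=1-\rho^2$, so $P(w)=1-\rho w$ by Schwarz's lemma. If $\nu=0$, the first gives $Q(\rho)=1$, and hence $Q\equiv1$. If $\nu>0$, then (21) shows that the bounded analytic function $1/Q-1$ tends to zero at every boundary point except $w=1$. Again $Q\equiv1$. Therefore
$$(1-\rho w)K(\rho/w)=\nu+(1-\nu)\frac{1+w}{1-w}.$$
This is the vertical line of [1], and it determines $K$ and $G$. The RMM satisfies the hypothesis by Lemma 5, so $G$ is its transfer function. ∎

**Design beyond the Gradient Method.** A causal multiplier corresponds to $Q=1$. In that case (19) and Harnack's inequality give $\kappa(1-r^2)-\nu\le(1-\nu)\frac{1+r}{1-r}$, which means $r\ge\rho(\nu)$. So no causal multiplier of this class certifies a better rate, for any $\nu<1$.

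When $\Delta<0$, however, taking $Q(\rho)<1$ lowers $\Theta(\rho)$ and creates room in Harnack's inequality. Noncausal multipliers are known to sharpen rate estimates for a given system [20]. Here they improve the best achievable rate.

**Proof of Theorem 3.** The first claim is part of Lemma 5. For the second, let $\rho=\rho(\nu)$, so that $\Delta<0$. Fix an integer $J$ with $J|\Delta|>2\nu\rho/(1-\rho)$. For $\omega>0$, $\vartheta\in[0,1]$ and $r$ near $\rho$, put $\nu'=(1+\omega)\nu$ and
$$Q(w)=1-\omega\sum_{j=1}^J(w/r)^j,\qquad\Theta(w)=\omega^{3/2}+(1-\nu'-\omega^{3/2})\frac{1+\vartheta w}{1-\vartheta w}.$$
We want to solve
$$\Theta(r)=\frac{\kappa(1-r^2)-2\nu'}{1-\omega J}+\nu'.\tag{23}$$
Take $r=\rho$ and let $\omega\to0$. By (17), the left side minus the right side has a negative limit at $\vartheta=0$. At $\vartheta=1$ it equals
$$\omega\Bigl(J|\Delta|-\frac{2\nu\rho}{1-\rho}\Bigr)+o(\omega)>0.$$

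Fix $\omega$ so small that these two signs hold, $Q$ has no zeros in the closed unit disk, and
$$\omega J<1,\qquad r^2+\omega r^{-2J}<1,\qquad\nu'+\omega^{3/2}<1,\qquad\max_{|w|=1}\nu'|1/Q-1|^2<\omega^{3/2}.$$
The last condition can be met because $1/Q-1=O(\omega)$. All these conditions are open, so they persist for some $r<\rho$. Fix such an $r$ and a solution $\vartheta\in(0,1)$ of (23).

Set $H=2\nu'+Q\,(\Theta-\nu')$. Then $H(0)=1$ and $H(r)=\kappa(1-r^2)$. On the unit circle,
$$\operatorname{Re}\frac HQ-\frac{\nu'}{|Q|^2}=\operatorname{Re}\Theta-\nu'|1/Q-1|^2\ge c_1>0.\tag{24}$$
The function $K(z)=H(r/z)/(1-r^2/z)$ is real rational, has its poles in $|z|<r$, and satisfies $K(\infty)=1$ and $K(1)=\kappa$. Let $(\hat A,B,C)$ be a minimal realization of $(1-K)/\ell$. Then $A=\hat A-BC$ and $\chi=(\hat A-I)^{-1}B$ define an LTI method. We show that it has rate $r$.

Fix an admissible trajectory and a horizon $N$. Set $p_k=0$ for $k<0$, and let the index $-1$ stand for $\star$. For $0\le i\le N$, write $i'=\min(i+J,N)$. Combine (10) for the pairs $(i,i-1)$, $(i,i')$ and $(i,\star)$ with the nonnegative weights
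$$r^2,\qquad\omega r^{2(i-i')},\qquad1+\omega-r^2-\omega r^{2(i-i')}.$$
Multiply by $r^{-2i}$ and sum over $i$. With $\bar q_i=r^{-2i}q_i$, the left side is
$$\sum_{i=0}^N\bigl[(1+\omega)\bar q_i-\bar q_{i-1}-\omega\bar q_{i'}\bigr]\ge(1-\omega J)\bar q_N\ge0.$$
The first inequality holds because $i'$ takes the value $N$ at most $J+1$ times and every other value at most once.

On the right side, write $r^{-2i'}v_{i'}-r^{-2i}v_i$ as a sum of consecutive differences. With $\hat p_k=p_k-\omega\sum_{j=1}^Jp_{k-j}$, we obtain
$$0\le\sum_{k=0}^Nr^{-2k}\bigl[\hat p_k^\top(v_k-r^2v_{k-1})+\nu'\|p_k\|^2\bigr].\tag{25}$$

Scale each sequence by $r^{-k}$ and let $w$ denote the delay. Then $p$ is obtained from $\hat p$ by the stable causal filter $1/Q$. The sequence $v_k-r^2v_{k-1}$ is obtained from $\hat p$ by $-H/Q$, plus a free response whose $\ell_2$ norm is at most $c_2\|\tilde\xi_0\|$.

Let $S^2=\sum_{k\le N}r^{-2k}\|\hat p_k\|^2$. Setting $\hat p_k=0$ for $k>N$ and extending the sum in (25) to infinity can only increase it. Parseval's identity and (24) then give
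$$0\le-c_1S^2+c_2S\|\tilde\xi_0\|.$$
So $S\le(c_2/c_1)\|\tilde\xi_0\|$ for every $N$. Since $1/Q$ is stable and $\hat A$ has spectral radius below $r$, we conclude that $\|\tilde y_k\|\le c\,r^k\|\tilde\xi_0\|$. ∎

## 4 Robustness to gradient noise

**Relation to relative noise.** Apply (9) in both orders to an admissible answer and the exact answer at the same point. Adding the two inequalities gives $\|u-\nabla f(y)\|^2\le\ell\varepsilon$. By (12), $p^\top\tilde y\ge0$, so $\|p\|\le\|u\|$. Hence
$$\|u-\nabla f(y)\|\le\sqrt\nu\,\|u\|.$$
Thus $\sqrt\nu$ bounds the relative gradient error, but (5) also weights the error by curvature. For a quadratic with $mI\prec\nabla^2f\prec LI$ and error $e=u-\nabla f(y)$, completing squares shows that the smallest $\varepsilon$ in (4) is
$$\tfrac12e^\top\bigl[(\nabla^2f-mI)^{-1}+(LI-\nabla^2f)^{-1}\bigr]e.$$
The unweighted noise used in the experiments of [1] is a different model, and we make no optimality claim for it.

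**A computable tolerance.** Condition (5) involves $x_\star$. A condition that an algorithm can check is
$$\varepsilon\le\frac{\eta}{L-m}\|u\|^2.\tag{26}$$
The RMM remains optimal to leading order under this condition.

**Corollary 9.** *Fix $\eta\in(0,1)$ and let $\kappa\to\infty$. Under (26), the optimal rate of deterministic methods is*
$$1-\sqrt{(1-\eta)/\kappa}+O(\kappa^{-3/4}).$$
*The RMM tuned to $\nu=\eta+\kappa^{-1/4}$ has a rate of this form.*

*Proof.* By (3), $\rho(\nu)=1-\sqrt{(1-\nu)/\kappa}+O(1/\kappa)$, uniformly for $\nu$ bounded away from $1$. Answers admissible at level $\eta$ satisfy (26), since $\|p\|\le\|u\|$. Theorem 1 therefore gives the lower bound.

For the upper bound, take $\kappa$ so large that $\nu\le1-\frac1{2\kappa}$. Let $\rho=\rho(\nu)$ and $\Lambda=\eta\nu/(\nu-\eta)$. By Young's inequality, (26) implies $\ell\varepsilon_k\le\nu\|p_k\|^2+\Lambda\|\tilde y_k\|^2$. Repeating the proof of Lemma 5 with (9) gives
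$$V_{k+1}\le\rho^2V_k+s\Lambda\|\tilde y_k\|^2\qquad(k\ge1).$$
Because $\kappa(1-\rho)\ge1$, we have $s\le2/\kappa$, and $y_k=x_k+\frac{\rho}{\ell(1-\rho)}(z_k-x_k)$ is a convex combination of $x_k$ and $z_k$.

Put $r^2=\rho^2+8\Lambda/\kappa$. Suppose that $V_k\le c^2r^{2k}$ and $\|\tilde x_k\|\le2c\,r^k$. Then $\|\tilde y_k\|\le2c\,r^k$, so $V_{k+1}\le c^2r^{2k+2}$ and
$$\|\tilde x_{k+1}\|\le\rho^2\|\tilde x_k\|+(1-\rho^2)\|\tilde z_{k+1}\|\le(2\rho+1-\rho^2)\,c\,r^{k+1}\le2c\,r^{k+1}.$$
By (9) for the pair $(0,\star)$, the induction starts at $k=1$ with $c$ proportional to the initial error. So the RMM has rate $r=\rho(\nu)+O(\kappa^{-3/4})$, which has the stated form. ∎
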